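# On the limits of the non-existence of maximal inference degrees: mind changes, growth rates and Π¹₁ sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma showed that language identification from positive data has no maximal inference degree. For every set S they gave a class of r.e. languages, identifiable with some oracle, whose identification with an oracle C forces S to be Σ₂ in C. The present paper determines how far this result survives a restriction on mind changes. Every oracle is outperformed on some class by a machine that makes a single conjecture, using another oracle. The coding theorem, however, has an exact limit. A class forcing S to be Σ₂ in C can be chosen identifiable with boundedly many mind changes, or confidently, with some oracle if and only if S is Π¹₁. We also characterize, for all oracles B and C, when every class identifiable with B under one of these restrictions is identifiable in the limit with C. If C computes the halting problem and at least one mind change is allowed, the answer depends only on rates of growth.

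**Keywords:** inductive inference, inference degrees, mind changes, domination, recursion theory

## 1 Introduction

In Gold's model of language learning [8], a machine reads an enumeration of an r.e. language and conjectures grammars. It succeeds if its conjectures settle on a correct grammar. A basic measure of its efficiency is the number of times it changes its mind. A *one-shot* machine never does so. A *confident* machine need not obey a fixed bound, but it must converge on every input, including enumerations of sets that it does not learn.

For recursive functions, a high oracle suffices to learn everything [1]; see [5] for the resulting degrees. For languages, no countable set of learners handles all identifiable classes [14], and Jain and Sharma [11] showed that there is no maximal inference degree. Their theorems are coding theorems. From an arbitrary set S they build a class, identifiable with a suitable oracle, with the following properties.

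- Explanatory or vacillatory identification of the class with oracle C implies $S\in\Sigma_2^C$.
- Behaviorally correct identification of the class with oracle C implies $S\in\Sigma_3^C$.

Kummer and Stephan [12] refined this work in their study of the relation between inference degrees and Turing degrees. Stephan and Terwijn [17] determined the oracles needed by universal learners that receive additional information.

The classes of Jain and Sharma contain infinite ascending chains, so no confident machine identifies them, whatever its oracle. The present paper asks whether this inefficiency is necessary. There are three results.

1. It is not needed for the non-existence of maximal degrees. A one-shot identifiable class can force the jump of any oracle that identifies it to compute a function of any prescribed rate of growth (Theorem 1).
2. For all oracles B and C, we characterize when C identifies in the limit every class that B identifies with at most n mind changes, or confidently (Theorem 2). The answer is the same for all n ≥ 1. When C computes the halting problem, growth is the only obstacle.
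3. The inefficiency is needed for coding. The two properties above can be achieved by a one-shot identifiable class if S is Π¹₁. For every other S, no confidently identifiable class has either property (Theorem 3). In both statements the efficient learner may use any oracle.

One consequence is that, for almost every B, the halting problem identifies every class that B identifies confidently. By [11], it does not identify every class that B identifies.

To our knowledge these results are new. The link between fast growth and Π¹₁ sets is due to Solovay [16], Groszek and Slaman [10], and Greenberg, Harrison-Trainor, Patey and Turetsky [9]. Other borrowed techniques are credited where they are used.

Sections 2 and 3 give the notation and definitions, and Section 4 gives the results.

## 2 Notation

Unexplained notions are from [15]. $N$ is the set of natural numbers and $[0,m]=\{0,\dots,m\}$. We fix a recursive pairing bijection with $\langle x,y\rangle\ge x$. Finite sets and finite sequences are identified with their codes.

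$W_e$ is the r.e. set with index, or *grammar*, $e$, and $W_e^A$ is its relativization to $A$. We write $X=^*Y$ if $X$ and $Y$ differ finitely. $K$ is the halting problem and $A'$ is the jump of $A$. A set $A$ is *high* if $\emptyset''\le_T A'$. We use the Limit Lemma freely, as well as the fact that $\Sigma_2^A$ and $\Sigma_3^A$ consist of the sets r.e. in $A'$ and in $A''$, respectively.

Functions are total unless called partial. A function $g$ *majorizes* a partial function $\psi$ if $g(x)\ge\psi(x)$ whenever $\psi(x)$ is defined. A set $A$ *bounds* a family of partial functions if each member of the family is majorized by some total $A$-recursive function.

## 3 Preliminaries

### 3.1 Criteria of Identification

A *text* for $X\subseteq N$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $X$. The letters $\sigma,\tau$ denote finite sequences, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$.

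An *$A$-machine* is a total $A$-recursive map from finite sequences to $N\cup\{?\}$. The symbol ? may be output only before the first numerical conjecture, and we put $W_?=\emptyset$. A *mind change* is the replacement of one numerical conjecture by another.

**Definition 1.** Let $M$ be an $A$-machine and $L$ an r.e. language.

1. $M$ *Ex-identifies* $L$ if, on every text for $L$, it converges to a grammar for $L$.
2. $M$ *$\mathrm{Bc}^*$-identifies* $L$ if, on every text for $L$, almost all its outputs are numbers $p$ with $W_p=^*L$.
3. $M$ *$\mathrm{Fex}^*_*$-identifies* $L$ if it $\mathrm{Bc}^*$-identifies $L$ and has only finitely many distinct outputs on each text for $L$.

For each criterion $\mathrm I$, let $\mathrm I[A]$ consist of the classes all of whose members are $\mathrm I$-identified by a single $A$-machine.

Thus $\mathrm{Ex}[A]$ is the collection $\mathbf O^A\mathbf{TxtEx}$ of [11]. The unqualified word "identify" will refer to Ex.

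**Definition 2.** A class is in $\mathrm{Ex}_n[A]$ if it is identified by an $A$-machine that makes at most $n$ mind changes on every text. It is in $\mathrm{Conf}[A]$ if it is identified by an $A$-machine that converges, possibly to ?, on every text for every subset of $N$.

Imposing the bound $n$ only on texts for members of the class gives the same collection, since a machine can refuse further changes. We have
$$\mathrm{Ex}_0[A]\subseteq \mathrm{Ex}_1[A]\subseteq\cdots\subseteq \mathrm{Conf}[A]\subseteq \mathrm{Ex}[A]\subseteq \mathrm{Fex}^*_*[A]\subseteq \mathrm{Bc}^*[A].$$
All the criteria of [11] lie between Ex and $\mathrm{Bc}^*$. The explanatory and vacillatory ones lie between Ex and $\mathrm{Fex}^*_*$.

### 3.2 Stabilizing Sequences

A sequence $\sigma$ is *stabilizing* for $M$ on $X$ if $\mathrm{content}(\sigma)\subseteq X$ and $M(\tau)=M(\sigma)$ for every $\tau\supseteq\sigma$ with content in $X$. It is *locking* if, in addition, $M(\sigma)$ is a grammar for $X$. The following facts are standard [3, 7, 14]; part 4 follows from Lemmas 2 and 3 of [11].

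**Lemma 1.** *Let $M$ be an $A$-machine.*

1. *If $M$ converges on every text for $X$, then it has a stabilizing sequence on $X$.*
2. *If $\sigma$ is stabilizing for $M$ on $X$, $\mathrm{content}(\sigma)\subseteq L\subseteq X$, and $M$ identifies $L$, then $M(\sigma)$ is a grammar for $L$.*
3. *$A'$ decides, uniformly in $\sigma$, $e$ and an index of $M$, whether $\sigma$ is stabilizing for $M$ on $W_e$. If $A$ is high, the same holds for locking.*
4. *If $M$ $\mathrm{Bc}^*$-identifies $N$, there is a $\sigma$ with $W_{M(\tau)}=^*N$ for all $\tau\supseteq\sigma$. If $M$ $\mathrm{Fex}^*_*$-identifies $N$, there are a $\sigma$ and a finite $P\subseteq N$ with $M(\tau)\in P$ for all $\tau\supseteq\sigma$.*

### 3.3 Sums of Classes

Put $X^{[k]}=\{\langle k,0\rangle\}\cup\{\langle k,x+1\rangle : x\in X\}$. The *sum* of classes $\mathcal A_0,\mathcal A_1,\dots$, called its *components*, is $\{X^{[k]}:k\in N,\ X\in\mathcal A_k\}$. Components may be empty.

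**Lemma 2.** *For each criterion $\mathrm I$ above, the sum is in $\mathrm I[A]$ if and only if there is a uniformly $A$-recursive sequence of machines $M_k$ such that $M_k$ witnesses $\mathcal A_k\in \mathrm I[A]$.*

PROOF. Given the $M_k$, wait for the first datum $\langle k,y\rangle$. Run $M_k$ on the input with each $\langle k,x+1\rangle$ replaced by $x$ and everything else replaced by #. Translate each conjecture $p$ into a grammar for $W_p^{[k]}$.

Conversely, given a machine for the sum, $M_k$ feeds it $\langle k,0\rangle$ and then its own input, with each $x$ replaced by $\langle k,x+1\rangle$. It translates $p$ into a grammar for $\{x:\langle k,x+1\rangle\in W_p\}$. Both translations depend only on $k$ and $p$, so they add no mind changes. ∎

We call the $M_k$ *component machines* and use Lemma 2 without further mention.

## 4 Results

### 4.1 One-Shot Identification

We first show that a class of pairwise disjoint languages can demand any rate of growth.

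**Theorem 1.** *For every function $h$ there are an oracle $B$ and a class $\mathcal L_h\in \mathrm{Ex}_0[B]$ of pairwise disjoint recursive languages such that, for every $C$:*

1. *if $\mathcal L_h\in \mathrm{Fex}^*_*[C]$, then some $C'$-recursive function majorizes $h$;*
2. *if $\mathcal L_h\in \mathrm{Bc}^*[C]$, then some $(C\oplus K)'$-recursive function majorizes $h$.*

PROOF. Let $R_m=\{\langle x,y\rangle:x\le m,\ y\in N\}$. These sets are coinfinite, any two of them differ infinitely, and $[0,m]\subseteq R_m$. For each $i$ we can therefore choose $m(i)\ge h(i)$ such that no $p\le h(i)$ has $W_p=^*R_{m(i)}$.

Let $\mathcal L_h$ be the sum whose component $\langle i,j\rangle$ is $\{N\}$ if $j=h(i)$, and $\{R_{m(i)}\}$ otherwise. If $B$ computes $h$ and $m$, then $\mathcal L_h\in \mathrm{Ex}_0[B]$. In each part, let $M_{i,j}$ be the component $C$-machines.

(1) Given $i$, use $C'$ to search for $j$, $\sigma$ and a finite $P\subseteq N$ such that $M_{i,j}(\tau)\in P$ for all $\tau\supseteq\sigma$. The search halts by Lemma 1(4), applied with $j=h(i)$. Put
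$$g(i)=\max(\{j\}\cup P\cup\mathrm{content}(\sigma)).$$
Suppose $g(i)<h(i)$. Then $j\ne h(i)$, and $\sigma$ extends to a text for $R_{m(i)}$. Hence some $p\in P$ has $W_p=^*R_{m(i)}$. Since $p<h(i)$, this contradicts the choice of $m(i)$.

(2) Given $i$, search for $j$ and $\sigma$ such that
$$(\forall\tau\supseteq\sigma)(\forall r)\,[\,W_{M_{i,j}(\tau)}\not\subseteq R_r\,].$$
The bracketed condition is decidable in $C\oplus K$, so the search is recursive in $(C\oplus K)'$. It halts by Lemma 1(4). Put $g(i)=\max(\{j\}\cup\mathrm{content}(\sigma))$.

If $g(i)<h(i)$, then as before some $\tau\supseteq\sigma$ has $W_{M_{i,j}(\tau)}=^*R_{m(i)}$. This set is contained in some $R_r$, a contradiction. ∎

Choosing an $h$ that no $C''$-recursive function majorizes gives the following strengthening of the non-existence results of [11].

**Corollary 1.** $(\forall C)(\exists B)\,[\,\mathrm{Ex}_0[B]\not\subseteq \mathrm{Bc}^*[C]\,]$.

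### 4.2 Identification with Bounded Mind Changes and Confident Identification

We now determine which oracles can replace a given efficient learner. We need three ways of constructing machines. The first is a version of the usual search for a stabilizing sequence [7].

Consider triples $(F,Z,b)$, where $F$ is a finite set, $Z$ is a $C$-r.e. collection of finite sets given by an index, and $b\in N$. Such a triple *fits* $L$ if $F\subseteq L$ and no member of $Z$ is a subset of $L$.

**Lemma 3.** *Let $(F_k,Z_k,b_k)_{k\in N}$ be a $C'$-recursive sequence of triples. There is a $C$-machine that, on any text for a set fitted by some triple, converges to $b_k$ for the least $k$ whose triple fits that set.*

PROOF. On an input of length $t$, use stage $t$ of a $C$-recursive approximation to the sequence, and enumerate the collections for $t$ steps. Output $b_k$ for the least $k\le t$ whose triple appears to fit the data, and 0 if there is none.

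Let $k_0$ be the least index that really fits. The approximations up to $k_0$ eventually settle, and from some point on $k_0$ always appears to fit. For each $k<k_0$, either $F_k$ never appears in the data, or a member of $Z_k$ is eventually seen to be contained in the data. ∎

The second construction is due to Stephan and Terwijn [17].

**Lemma 4.** *Let $C$ be high. Suppose that a $C$-machine converges, on every text for every $L\in\mathcal L$, to an upper bound on some grammar for $L$. Then $\mathcal L\in \mathrm{Ex}[C]$.*

PROOF. From $b$, the oracle $\emptyset''\le_T C'$ computes an $m$ such that distinct sets among $W_0,\dots,W_b$ differ on $[0,m]$. It also computes the sets $W_p\cap[0,m]$ for $p\le b$. Approximate this information for the current bound $b$. Output the least $p\le b$ that appears to agree with the data on $[0,m]$, and 0 if there is none. The outputs converge to the least grammar for $L$. ∎

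The third uses the idea behind Harrington's theorem on $\mathrm{Bc}^*$-identification of functions (see [4]).

**Lemma 5.** $\mathrm{Ex}[C\oplus K]\subseteq \mathrm{Bc}^*[C]$.

PROOF. Fix a program for a $(C\oplus K)$-machine $M$, and let $K_x$ be the part of $K$ enumerated in $x$ steps. For $\sigma$ of length $t$, run the program with oracle $C\oplus K_x$ on each initial segment of $\sigma$, allowing $t$ steps and only queries below $t$. Let $p(\sigma,x)$ be the output on the longest segment on which it halts, or ? if there is none.

From $\sigma$ and finitely much of $C$ we compute a grammar for $\{x:x\in W_{p(\sigma,x)}\}$. This is the new conjecture. For almost all $x$, the value $p(\sigma,x)$ equals the value $p(\sigma)$ obtained with $K$ in place of $K_x$. So the conjectured set is a finite variant of $W_{p(\sigma)}$. Along a text, the segments used to define $p(\sigma)$ have lengths tending to infinity. Hence $p(\sigma)$ converges to the limit of $M$ whenever that limit exists. ∎

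Oracles that do not compute $K$ require one further condition.

**Definition 3.** $C$ *covers* $B$ if there is a $C'$-recursive function $c$ such that, for all $i$ and $e$:

1. $W^C_{c(i,e)}\cap W_e=\emptyset$;
2. if $W_i^B\cap W_e=\emptyset$, then $W_i^B\subseteq W^C_{c(i,e)}$.

If $K\le_T C$, then $C$ covers every $B$, since we may take $W^C_{c(i,e)}=N-W_e$.

**Theorem 2.** *Let $B$ and $C$ be arbitrary sets, and let $n\ge1$.*

1. *$\mathrm{Conf}[B]\subseteq \mathrm{Ex}[C]$ if and only if $C$ covers $B$ and one of the following holds:*
   - *$B'\le_T C'$;*
   - *$C$ is high and $C'$ bounds the total $B'$-recursive functions.*
2. *$\mathrm{Ex}_n[B]\subseteq \mathrm{Ex}[C]$ if and only if $C$ covers $B$ and one of the following holds:*
   - *$B'\le_T C'$;*
   - *$C$ is high and $C'$ bounds the partial $B$-recursive functions.*
3. *$\mathrm{Ex}_0[B]\subseteq \mathrm{Ex}[C]$ if and only if $B\le_T C'$ or $\mathrm{Ex}_1[B]\subseteq \mathrm{Ex}[C]$.*

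PROOF. Claim 1 proves sufficiency. Claims 2 and 3 provide tools for necessity, which is proved in Claims 4–6.

**Claim 1.** *In each part, the stated condition implies the inclusion.*

PROOF. Let a $B$-machine $M$ of the relevant kind identify a nonempty class $\mathcal L$.

For part 3 we need only consider $B\le_T C'$. Use $C'$ to list the triples $(\mathrm{content}(\sigma),\emptyset,M(\sigma))$ with $M(\sigma)\ne{?}$. Every $L\in\mathcal L$ is fitted by one of them. Since $M$ is one-shot, every triple that fits $L$ carries a grammar for $L$. Lemma 3 now gives $\mathcal L\in \mathrm{Ex}[C]$.

For parts 1 and 2, let
$$E_\sigma=\{D\text{ finite}:(\exists\tau\supseteq\sigma)\,[\,\mathrm{content}(\tau)\subseteq D\ \wedge\ M(\tau)\ne M(\sigma)\,]\}.$$
This collection is $B$-r.e., uniformly in $\sigma$. Apply Definition 3 to $E_\sigma$ and the r.e. collection of all finite subsets of $W_e$. We obtain a $C$-r.e. collection $Y_{\sigma,e}$, with an index computable from $C'$, that has two properties.

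- **(a)** No member of $Y_{\sigma,e}$ is a subset of $W_e$.
- **(b)** Let $\sigma$ be stabilizing for $M$ on $W_e$. If $L\in\mathcal L$ includes $\mathrm{content}(\sigma)$ and includes no member of $Y_{\sigma,e}$, then $M(\sigma)$ is a grammar for $L$.

To see (b), note that no member of $E_\sigma$ is a subset of $W_e$, so $E_\sigma\subseteq Y_{\sigma,e}$. Hence $\sigma$ is stabilizing for $M$ on $L$, and Lemma 1(2) applies.

Suppose first that $B'\le_T C'$. Then $C'$ can list the triples $(\mathrm{content}(\sigma),Y_{\sigma,e},M(\sigma))$ for which $\sigma$ is stabilizing for $M$ on $W_e$ and $M(\sigma)\ne{?}$. By Lemma 1 and (a), every $L\in\mathcal L$ is fitted by one of them. By (b) and Lemma 3, $\mathcal L\in \mathrm{Ex}[C]$.

Suppose instead that $C$ is high and the bounding condition holds. Let the *size* of $\sigma$ be the maximum of its code, the numbers in it, and $M(\sigma)$ if that is a number. We find a function $g\le_T C'$ such that, for every $e$, the machine $M$ has a stabilizing sequence $\sigma_e$ on $W_e$ of size at most $g(e)$. It is essential that this holds even when $W_e\notin\mathcal L$.

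In part 1, $M$ is confident. By Lemma 1, $B'$ computes a stabilizing sequence on each $W_e$. Let $g$ majorize the sizes of these sequences.

In part 2, let $\sigma_{e,0}$ be the empty sequence. Let $\sigma_{e,k+1}$ be the first extension of $\sigma_{e,k}$ found, if any, that has content in $W_e$ and on which $M$ has a different output. The map sending $\langle e,k\rangle$ to the size of $\sigma_{e,k}$ is partial $B$-recursive, so some $g_0\le_T C'$ majorizes it. The last defined $\sigma_{e,k}$ has $k\le n+1$ and is stabilizing. Put $g(e)=\max_{k\le n+1}g_0(\langle e,k\rangle)$.

In both parts, consider the $C'$-recursive sequence of triples
$$\Big(W_e\cap[0,g(e)],\ \ \bigcup\{Y_{\sigma,e}:\sigma\text{ has code at most }g(e)\},\ \ g(e)\Big),\qquad e\in N.$$
By (a), triple $e$ fits $W_e$. If triple $e$ fits some $L\in\mathcal L$, then (b) applies to $\sigma_e$, so $L$ has a grammar that is at most $g(e)$. Lemmas 3 and 4 give $\mathcal L\in \mathrm{Ex}[C]$. □

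The next claim deals with oracles that are not high. Define uniformly r.e. sets
$$U_e=\{x:x<\mathrm{card}(W_e)\},\qquad V_e=\{x:x\le\mathrm{card}(W_e)\}.$$
For a set $S$, let $\mathcal G_S$ be the sum whose component $\langle i,e\rangle$ is $\{V_e\}$ if $i\in S$, and $\{U_e\}$ otherwise. If $S\le_T B$, then $\mathcal G_S\in \mathrm{Ex}_0[B]$. If $S$ or its complement is $B$-r.e., then $\mathcal G_S\in \mathrm{Ex}_1[B]$.

**Claim 2.** *If $C$ is not high and $\mathcal G_S\in \mathrm{Ex}[C]$, then $S\in\Sigma_2^C$.*

PROOF. Let $M_{i,e}$ be the component machines. Consider the following $\Sigma_2^C$ condition on $i$.

> (∗) There are $e,m\in N$ and $\sigma$ such that $\mathrm{card}(W_e)=m$, $\sigma$ is stabilizing for $M_{i,e}$ on $V_e$, $m\notin\mathrm{content}(\sigma)$, and $m\in W_{M_{i,e}(\sigma)}$.

If (∗) holds, then $\mathrm{content}(\sigma)\subseteq U_e\subseteq V_e$ and $m\notin U_e$. By Lemma 1(2), $M_{i,e}$ does not identify $U_e$. Hence $i\in S$.

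Suppose that (∗) fails for some $i\in S$. Given $e$, the oracle $C'$ finds a stabilizing sequence $\sigma$ for $M_{i,e}$ on $V_e$, and $M_{i,e}(\sigma)$ is then a grammar for $V_e$. Since (∗) fails, $W_e$ is finite if and only if $\mathrm{card}(W_e)\in\mathrm{content}(\sigma)$. The latter condition is decidable in $K$. So $C'$ decides whether $W_e$ is finite, and $C$ is high, a contradiction. Thus (∗) defines $S$. □

A *test* for a class $\mathcal A$ at a set $X$ is a finite list of pairs $(M,\sigma)$, where each $M$ is a $C$-machine given by an index, such that:

- in every pair, $\sigma$ is locking for $M$ on $X$;
- at least one of the listed machines identifies $\mathcal A$.

We need not know which machine identifies $\mathcal A$. We use tests for the following classes, where $\psi$ is a partial function:
$$\mathcal C_{i,e}=\begin{cases}\{W_e\cup\{x\}:x\in W_i^B\}&\text{if }W_i^B\cap W_e=\emptyset,\\ \emptyset&\text{otherwise;}\end{cases}
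\qquad
\mathcal D^\psi_k=\begin{cases}\{[0,\psi(k)]\}&\text{if }\psi(k)\text{ is defined},\\ \emptyset&\text{otherwise.}\end{cases}$$
The first is modeled on the familiar class of sets $K\cup\{x\}$ from [14].

**Claim 3.** *If $C'$ computes from $i,e$ a test for $\mathcal C_{i,e}$ at $W_e$, then $C$ covers $B$. If $C'$ computes from $k$ a test for $\mathcal D_k^\psi$ at $N$, then some $C'$-recursive function majorizes $\psi$.*

PROOF. For the first statement, enumerate $x$ into $W^C_{c(i,e)}$ if, for some pair $(M,\sigma)$ in the test, there is a $\tau\supseteq\sigma$ with content in $W_e\cup\{x\}$ and $M(\tau)\ne M(\sigma)$. No member of $W_e$ is enumerated.

Suppose that $W_i^B\cap W_e=\emptyset$ and that some $x\in W_i^B$ is not enumerated. Take a pair $(M,\sigma)$ whose machine identifies $\mathcal C_{i,e}$. Then $\sigma$ is stabilizing for $M$ on $W_e\cup\{x\}$. So $M(\sigma)$ is a grammar both for this set and for $W_e$, which is impossible.

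For the second statement, let $g(k)$ be the largest number occurring in the sequences of the test, or 0 if there is none. If $\psi(k)$ is defined and $g(k)\le\psi(k)$, then Lemma 1(2) makes a grammar for $N$ also a grammar for $[0,\psi(k)]$. Hence $g$ majorizes $\psi$. □

**Claim 4.** *If $\mathrm{Ex}_1[B]\subseteq \mathrm{Ex}[C]$, then the condition of part 2 holds.*

PROOF. The sum of the classes $\mathcal C_{i,e}\cup\{W_e\}$ is in $\mathrm{Ex}_1[B]$. Its component machine starts with the conjecture $e$. When it first finds a datum $x$ in $W_i^B$, it switches permanently to a grammar for $W_e\cup\{x\}$. This is also correct when $W_i^B$ meets $W_e$, because the only target is then $W_e$.

Take component $C$-machines for this sum. The oracle $C'$ finds a stabilizing sequence on $W_e$ for machine $\langle i,e\rangle$, and this sequence is locking. This gives a test with one pair, so $C$ covers $B$ by Claim 3.

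If $C$ is not high, then Claim 2, applied to $B'$ and to its complement, gives $B'\le_T C'$.

Let $C$ be high and let $\psi$ be partial $B$-recursive. Form the sum with these components:

| | $\psi(k)$ undefined | $\psi(k)$ defined |
|---|---|---|
| component $2k$ | $\{N\}$ | $\{[0,\psi(k)]\}$ |
| component $2k+1$ | $\emptyset$ | $\{[0,\psi(k)],\,N\}$ |

This sum is in $\mathrm{Ex}_1[B]$. For component $2k$, conjecture $N$ until $\psi(k)$ converges, and then conjecture $[0,\psi(k)]$. For component $2k+1$, wait until $\psi(k)$ converges, conjecture $[0,\psi(k)]$, and switch to $N$ if a larger datum occurs.

Both component $C$-machines $M_{2k}$ and $M_{2k+1}$ identify $\mathcal D^\psi_k$, and at least one of them identifies $N$. Since $C$ is high, $C'$ finds a locking sequence on $N$ for one of them. This gives a test for $\mathcal D_k^\psi$ at $N$, and Claim 3 applies. □

**Claim 5.** *If $\mathrm{Conf}[B]\subseteq \mathrm{Ex}[C]$, then the condition of part 1 holds.*

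PROOF. By Claim 4, it suffices to majorize each total $f\le_T B'$. Let $f_t$ be a $B$-recursive approximation to $f$. The sum of the classes $\{[0,f(k)],N\}$ is in $\mathrm{Conf}[B]$. Indeed, at time $t$ conjecture $[0,f_t(k)]$ if this set contains the data, and $N$ otherwise, using a fixed grammar for each set. This procedure converges on every text.

For the $k$-th component $C$-machine, $C'$ finds a stabilizing sequence on $N$. This sequence is locking, so it gives a test for $\mathcal D_k^f$ at $N$. Apply Claim 3. □

**Claim 6.** *If $\mathrm{Ex}_0[B]\subseteq \mathrm{Ex}[C]$ and $B\not\le_T C'$, then $\mathrm{Ex}_1[B]\subseteq \mathrm{Ex}[C]$.*

PROOF. By Claim 2, applied to $B$ and to its complement, $C$ is high.

Let $\mathcal A_k$ be any classes whose sum is in $\mathrm{Ex}_0[B]$, and let $X_k$ be uniformly r.e. sets. We show that $C'$ computes from $k$ a test for $\mathcal A_k$ at $X_k$.

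Form a sum with a component $\langle k,\alpha\rangle$ for each $k$ and each binary string $\alpha$. This component is $\{X_k\}$ if $\alpha$ is an initial segment of the characteristic function of $B$, and $\mathcal A_k$ otherwise. The sum is in $\mathrm{Ex}_0[B]$, so it has component $C$-machines $M_{k,\alpha}$. Put
$$I_k=\{\alpha: M_{k,\alpha}\text{ has a locking sequence on }X_k\}.$$
Since $C$ is high, $I_k$ is r.e. in $C'$, uniformly in $k$. It contains every initial segment of $B$. It must also contain some other string, since otherwise $B\le_T C'$.

Hence $C'$ can find two distinct strings of equal length in $I_k$, together with locking sequences for their machines. At least one of the strings is not an initial segment of $B$, and its machine identifies $\mathcal A_k$. The two pairs form the required test.

The sum of the classes $\mathcal C_{i,e}$ is in $\mathrm{Ex}_0[B]$: wait until a datum $x$ is found in $W_i^B$, and conjecture $W_e\cup\{x\}$. For partial $B$-recursive $\psi$, the sum of the classes $\mathcal D_k^\psi$ is also in $\mathrm{Ex}_0[B]$. By Claim 3, $C$ covers $B$ and $C'$ bounds the partial $B$-recursive functions. Claim 1 now gives $\mathrm{Ex}_1[B]\subseteq \mathrm{Ex}[C]$. □

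∎ (Theorem 2)

An oracle that computes $K$ is high and covers every set. Moreover, $B'\le_T C'$ implies both bounding conditions. For such oracles only growth remains.

**Corollary 2.** *Let $K\le_T C$ and $n\ge1$.*

1. *$\mathrm{Conf}[B]\subseteq \mathrm{Ex}[C]$ if and only if $C'$ bounds the total $B'$-recursive functions.*
2. *$\mathrm{Ex}_n[B]\subseteq \mathrm{Ex}[C]$ if and only if $C'$ bounds the partial $B$-recursive functions.*

The next corollary shows that, against the oracle $K$, the separations of [11] almost never have a confidently identifiable witness.

**Corollary 3.** *For Lebesgue-almost every $B$,*
$$\mathrm{Conf}[B]\subseteq \mathrm{Ex}[K]\subseteq \mathrm{Bc}^*[\emptyset],\qquad\text{whereas}\qquad \mathrm{Ex}[B]\not\subseteq \mathrm{Bc}^*[K].$$

PROOF. Almost every $B$ satisfies $B'\equiv_T B\oplus K$ (see [13]). We relativize the standard argument for almost everywhere domination. Fix a Turing functional $\Gamma$, and let $\mu(x,v)$ be the measure of the set of $B$ for which $\Gamma^{B\oplus K}(x)$ is defined and exceeds $v$.

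For fixed $x$, this measure tends to 0 as $v$ grows. The relation $\mu(x,v)>2^{-x}$ is r.e. in $K$. So $K'$ computes a function $g$ with $\mu(x,g(x))\le2^{-x}$ for all $x$. By the Borel–Cantelli lemma, for almost every $B$ a finite variant of $g$ majorizes $\Gamma^{B\oplus K}$. There are only countably many $\Gamma$, so Corollary 2 and Lemma 5 give the inclusions.

Theorem 3 of [11], applied with $A_i=\emptyset$ for $i\in B$ and $A_i=N$ otherwise, gives the non-inclusion whenever $B\notin\Sigma_3^K$. This excludes only countably many $B$. ∎

The difference can also be expressed by counting oracles. The *dominating number* $\mathfrak d$ is the least size of a family of functions such that every function is majorized by a member of the family. It is uncountable, and $\mathfrak d<2^{\aleph_0}$ is consistent with ZFC [2].

**Corollary 4.** *Let $\kappa(\mathrm I)$ be the least size of a family $\mathcal O$ of oracles such that $\bigcup_{B\subseteq N}\mathrm I[B]\subseteq\bigcup_{C\in\mathcal O}\mathrm{Ex}[C]$. Then $\kappa(\mathrm{Ex}_n)=\kappa(\mathrm{Conf})=\mathfrak d$ for every $n\ge0$, while $\kappa(\mathrm{Ex})=2^{\aleph_0}$.*

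PROOF. For each $B$, a single function eventually exceeds every total $B'$-recursive function. So, by Corollary 2, the oracles $g\oplus K$ with $g$ in a dominating family suffice for Conf.

If $\mathcal O$ suffices for $\mathrm{Ex}_0$, then by Theorem 1 the functions recursive in the jumps of its members form a dominating family. Each member contributes countably many functions, so $\mathrm{card}(\mathcal O)\ge\mathfrak d$.

If $\mathcal O$ suffices for Ex, then the classes of [11] show that every set is in $\Sigma_2^C$ for some $C\in\mathcal O$. Hence $\mathrm{card}(\mathcal O)=2^{\aleph_0}$. ∎

### 4.3 The Limit of Coding

It remains to determine which sets can be coded by growth alone. Proposition 2.3 of [9] states that $S$ is $\Pi^1_1$ if and only if, for some $h$, a single procedure enumerates $S$ from every function majorizing $h$. We need the nonuniform version. Its proof combines their argument with the forcing method used for moduli in [10].

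**Lemma 6.** *A set $S$ is $\Pi^1_1$ if and only if there is an $h$ such that $S$ is r.e. in every function majorizing $h$.*

PROOF. The forward direction is contained in the cited proposition. For the converse, let $S$ not be $\Pi^1_1$, and let $h$ be given. We construct a function $g$ majorizing $h$ in which $S$ is not r.e.

A *condition* is a pair $(s,f)$ consisting of a finite sequence of numbers and a function. A finite sequence $t$ *obeys* $(s,f)$ if $t\supseteq s$ and $t(x)\ge f(x)$ whenever $|s|\le x<|t|$. Let $W_k^t$ be the set enumerated by oracle program $k$ using only the values of $t$.

Start with the empty sequence and $h$. At stage $k$, let $(s,f)$ be the current condition. If some $t$ obeying it has $W_k^t\not\subseteq S$, pass to $(t,f)$. Otherwise
$$Y=\{x:(\forall f_1)(\exists t\text{ obeying }(s,f_1))\,[\,x\in W_k^t\,]\}$$
is a $\Pi^1_1$ subset of $S$, so there is an $x\in S-Y$. Choose $f_1$ witnessing $x\notin Y$, and pass to $(s,\max(f,f_1))$. In either case, finish the stage by extending the sequence by one value, obeying the new condition.

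Let $g$ be the union of the sequences. It majorizes $h$, and each condition is obeyed by all sufficiently long initial segments of $g$. Stage $k$ therefore ensures $W_k^g\ne S$. ∎

We also use Friedberg's jump inversion theorem [6] in its relativized form: if $X'\le_T Y$, then there is a $C\ge_T X$ with $C'\equiv_T C\oplus X'\equiv_T Y$.

**Theorem 3.** *Let $S\subseteq N$.*

1. *If $S$ is $\Pi^1_1$, there are an oracle $B$ and a class $\mathcal L\in \mathrm{Ex}_0[B]$ such that, for every $C$,*
$$S\notin\Sigma_2^C\ \Rightarrow\ \mathcal L\notin \mathrm{Fex}^*_*[C],\qquad\quad S\notin\Sigma_3^C\ \Rightarrow\ \mathcal L\notin \mathrm{Bc}^*[C].$$
2. *If $S$ is not $\Pi^1_1$, then for every $B$ there are $C_1$ and $C_2$ such that*
$$S\notin\Sigma_2^{C_1},\qquad S\notin\Sigma_3^{C_2},\qquad \mathrm{Conf}[B]\subseteq \mathrm{Ex}[C_1]\subseteq \mathrm{Bc}^*[C_2].$$

PROOF. (1) Take $h$ for $S$ from Lemma 6, and take $B$ and $\mathcal L=\mathcal L_h$ from Theorem 1. If $\mathcal L\in \mathrm{Fex}^*_*[C]$, then $S$ is r.e. in $C'$. If $\mathcal L\in \mathrm{Bc}^*[C]$, then $S$ is r.e. in $(C\oplus K)'$, and hence in $C''$.

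(2) Choose an $h$ that eventually exceeds every total $B'$-recursive function. By Lemma 6, applied to $\emptyset''$ and to its complement, we may enlarge $h$ so that every function majorizing it computes $\emptyset''$. By Lemma 6 again, some $g$ majorizes $h$ while $S$ is not r.e. in $g$.

Jump inversion gives $C_1\ge_T K$ with $C_1'\equiv_T g$. A second application gives $C_2$ with $C_2'\equiv_T C_2\oplus K\equiv_T C_1$. Both $\Sigma_2^{C_1}$ and $\Sigma_3^{C_2}$ consist of the sets r.e. in $g$, so neither contains $S$.

Every total $B'$-recursive function is majorized by a finite variant of $g$. Corollary 2 therefore gives $\mathrm{Conf}[B]\subseteq \mathrm{Ex}[C_1]$, and Lemma 5 gives $\mathrm{Ex}[C_1]\subseteq \mathrm{Bc}^*[C_2]$. ∎

In the three theorems of [11], the set $S=\{i:A_i\text{ is finite}\}$ is arbitrary and the successful machine uses the join of the $A_i$. If $S$ is $\Pi^1_1$, part 1 makes that machine one-shot, at the price of changing its oracle. If $S$ is not $\Pi^1_1$, part 2 shows that all three theorems fail for confident machines, whatever oracle these machines are given.
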